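# Sharp conditions for robust simultaneous inference on the mean function of Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine exactly when a monotone M-estimator of the mean function is uniformly asymptotically Gaussian, for independent Gaussian curves with continuous paths and positive variance. For every odd monotone score that is Lipschitz outside a bounded interval, the pointwise M-estimator satisfies the uniform central limit theorem if and only if its candidate limit has continuous paths. It does so for all such curves on $[0,1]$ if and only if the score is absolutely continuous with locally square integrable derivative. For $L_q$ estimators, $1\le q\le2$, this means $q>3/2$. For scores concave on the positive axis and curves of unit variance, we find the supremum-norm risk up to absolute constants, for every covariance function and sample size. The continuity criterion is also necessary and sufficient for the undersmoothed least absolute deviation spline estimator, under dense sampling and symmetric errors with bounded density outside a bounded interval. When it holds, a half-sampling band has exact asymptotic coverage in the presence of $o(\sqrt n)$ arbitrary outlying curves.

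**Keywords** Confidence band · Functional data analysis · Generic chaining · Least absolute deviation · M-estimation

**Mathematics Subject Classification** 62G35 · 62G15 · 60F17

## 1 Introduction

When the observations are curves, uncertainty about their mean is usually reported through a simultaneous confidence band (SCB). Cao et al. (2012) derive such a band from a least squares spline fit. To resist outlying curves, Lima et al. (2019a) use the least absolute deviation (LAD) fit instead and propose a robust band (RSCB). They prove consistency in mean square. They leave open the limit distribution, its covariance, and the assumption on the trajectories that such a limit requires.

Behind this lies a general question. For Gaussian curves the normalized error of the sample mean is exactly a copy of the centered process, so continuity of the paths is all that a band needs. What more does a robust estimator need, and how large is its uniform error when that requirement fails?

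Asymptotic theory for functional M-estimators under smoothness conditions is given by Lima et al. (2019b), Park et al. (2022) and Kalogridis and Van Aelst (2023). Lipschitz scores can be handled by the contraction principle (Ledoux and Talagrand 1991), at the cost of the Lipschitz constant. For the median, Swanson (2007) treats Brownian motions. Kuelbs et al. (2013) give general sufficient conditions for the underlying empirical process. They also show that, for general processes, a continuous candidate limit does not guarantee convergence.

Indicator and sign functions of Gaussian vectors have also been studied in high-dimensional geometry. Bilyk and Lacey (2015) conjecture that the Gaussian limit controls the finite-sample error of sign measurements. Bartl and Mendelson (2023) prove a uniform bound for empirical distribution functions that is sharp up to logarithms. Dirksen et al. (2022) and Dirksen and Strachan (2025) show that sign measurements can be polynomially less accurate than linear ones.

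To our knowledge, neither a necessary and sufficient condition nor a two-sided risk bound is available for general monotone scores. We obtain the following for continuous Gaussian curves with positive variance.

1. For an odd monotone score that is Lipschitz outside a bounded interval, continuity of the candidate limit is necessary and sufficient for the uniform central limit theorem. We also identify the scores for which it always holds (Theorem 1).
2. For concave scores and unit variance, one formula gives the order of the uniform risk. Its constants do not depend on the score, the covariance or the sample size (Theorem 2).
3. Under dense sampling and undersmoothing, the same criterion governs the LAD spline estimator (Theorem 3) and yields an RSCB (Corollary 1).

General scores are forced on us by the LAD spline estimator. It averages the sign function over the measurement errors, so its effective score is an affine function of their unknown distribution function.

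Section 2 describes the model and Sect. 3 states the results. Examples are in Sect. 4 and limitations in Sect. 5. The Appendix contains the proofs.

## 2 Model

Let $T$ be a compact metric space, for instance $[0,1]$ or a finite grid. The trajectories are
$$\eta_i(x)=m(x)+s(x)X_i(x),\qquad x\in T,\quad 1\le i\le n. \tag{1}$$

**(A1)** *The functions $m$ and $s$ are continuous and $s>0$. The $X_i$ are independent copies of a centered Gaussian process $X$ with unit variance and continuous paths.*

In Sects. 3.3 and 3.4, $T=[0,1]$ and we observe only
$$Y_{ij}=\eta_i(x_j)+\varepsilon_{ij},\qquad x_j=j/N,\quad 1\le j\le N. \tag{2}$$

Put $d(x,x')=[\mathbb E\{X(x)-X(x')\}^2]^{1/2}\le2$. For a pseudometric $\varrho$ on $T$, Talagrand's functional is
$$\gamma_2(T,\varrho)=\inf\,\sup_{x\in T}\sum_{k\ge0}2^{k/2}\varrho(x,T_k), \tag{3}$$
where the infimum is over subsets $T_k\subset T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$. Up to absolute constants, $1+\gamma_2(T,d)$ equals $\mathbb E\|X\|_\infty$.

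Throughout, $g$ is standard normal and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. Expectations are outer expectations where necessary.

## 3 Method

### 3.1 The pointwise M-estimator of the mean function

**(A2)** *The score $\psi$ is odd and nondecreasing. For some $K$ with $\psi(K)>0$, it is Lipschitz on $[K,\infty)$.*

No regularity is imposed inside $[-K,K]$. Define $\hat m(x)$ as the average of
$$\sup\Big\{\theta:\sum_i\psi(\eta_i(x)-\theta)>0\Big\}\quad\text{and}\quad\inf\Big\{\theta:\sum_i\psi(\eta_i(x)-\theta)<0\Big\}.$$
Both quantities are monotone and translation equivariant in the data, so $\hat m$ is continuous.

Let $\lambda(x)=\mathbb E\{g\psi(s(x)g)\}/s(x)>0$. The candidate limit is the centered Gaussian process $Z_\psi$ with covariance
$$\Gamma(x,x')=\frac{\mathbb E\{\psi(s(x)X(x))\,\psi(s(x')X(x'))\}}{\lambda(x)\lambda(x')}. \tag{4}$$
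Write $\psi=\psi_0+\psi_1$, where $\psi_0(u)=\psi((-K)\vee u\wedge K)$ is bounded and $\psi_1$ is Lipschitz. Set $\omega(h)=\|\psi_0(\cdot+h)-\psi_0\|_2$.

**Theorem 1** *Assume (A1) and (A2).*

*(a) The following are equivalent, and when they hold the limit in (i) is $Z_\psi$.*

- *(i) $\sqrt n(\hat m-m)$ converges weakly in $C(T)$.*
- *(ii) $Z_\psi$ has a continuous version.*
- *(iii) $\gamma_2(T,\omega(d\wedge h))\to0$ as $h\to0$.*

*(b) $\|\hat m-m\|_\infty=O_P(n^{-1/2})$ if and only if $Z_\psi$ has a bounded version.*

*(c) Let $T=[0,1]$. If $\psi$ is absolutely continuous with locally square integrable derivative, then (i) holds for every process satisfying (A1). Otherwise there is such a process for which $\sqrt n\|\hat m-m\|_\infty$ is not bounded in probability.*

Since $\omega(h)=O(\sqrt h)$, condition (iii) holds for every score when $T=[0,1]$ and the covariance is Hölder continuous. Part (c) shows that the deciding feature of a score is an $L^2$ version of the local-shift sensitivity of Hampel (1974).

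The difficulty in the proof is that the score process has Poisson-type increments, to which Gaussian comparison does not apply. We show that it lies below another process whose increments are sub-Gaussian in the metric $\omega(d)$, for every $n$.

### 3.2 The exact order of the uniform error

**(A2′)** *The score $\psi$ is odd, nondecreasing and concave on $(0,\infty)$, and is normalized by $\psi(1)=1$.*

This includes the median, the $L_q$ estimators for $1\le q\le2$, and Huber's estimator with any tuning constant. For $0<\delta\le1$ define
$$D(h)=\Big\{1+\int_{h\wedge1}^1\frac{\psi(u)^2}{u^2}\,du\Big\}^{1/2},\qquad \varrho_\delta=d\cdot D(d\vee\delta),\qquad W(\delta)=1+\gamma_2(T,\varrho_\delta).$$
Monotonicity of $\psi$ gives
$$D(h)^2\ge\psi(h)^2/h,\qquad 0<h\le1. \tag{5}$$
Differentiating $h^2D(h)^2$ now shows that $hD(h)$ is nondecreasing. As $D$ is nonincreasing, $\varrho_\delta$ is a pseudometric.

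**Theorem 2** *There are absolute constants $c,C$ such that, under (A1) with $s\equiv1$ and (A2′), for every $n\ge1$,*
$$c\,r_n\le\mathbb E\|\hat m-m\|_\infty\le C\,r_n,\qquad r_n=\inf_{0<\delta\le1}\Big\{\delta\psi(\delta)+\frac{W(\delta)}{\sqrt n}\Big\}.$$

For general $s$ the theorem applies to the curves $\eta_i/s$. For $L_q$ estimators, which are scale equivariant, it therefore gives the order of $\mathbb E\|(\hat m-m)/s\|_\infty$.

The estimator is unbiased, yet $r_n$ has the form of a bias–variance compromise. Smoothing the score on $[-\delta,\delta]$ costs $\delta\psi(\delta)$, and $W(\delta)$ is the Gaussian complexity that remains. The theorem says that the best such compromise is exact.

### 3.3 The LAD spline estimator

Let $\tilde m$ minimize $\sum_{i,j}|Y_{ij}-f(x_j)|$ over splines $f$ of order $p\ge2$ with $N_m$ equally spaced interior knots.

**(A3)** *The $\varepsilon_{ij}$ are i.i.d., symmetric and independent of the trajectories. Outside some bounded interval their law has a bounded density.*

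**(A4)** *The derivative $m^{(p-1)}$ is Lipschitz, $\sqrt n\,N_m^{-p}\to0$, and $N_m\log N_m/N\to0$.*

**(A5)** *Before $\tilde m$ is computed, the observations of $o(\sqrt n)$ subjects may be replaced by arbitrary values, which may depend on all the data.*

Assumption (A3) allows errors that vanish, take finitely many values, or have no moments. Assumption (A4) undersmooths: it requires more knots than the $n^{1/(2p+1)}$ of Lima et al. (2019a).

**Theorem 3** *Assume (A1) and (A3)–(A5), and let $\psi(u)=\mathbb E\operatorname{sign}(u+\varepsilon_{11})$. Then $\sqrt n(\tilde m-m)$ converges weakly in $C[0,1]$ if and only if $Z_\psi$ has a continuous version. In that case the limit is $Z_\psi$, and*
$$\sup_x\Big|\tilde m(x)-m(x)-\frac1{n\lambda(x)}\sum_{i=1}^n\psi(\eta_i(x)-m(x))\Big|=o_P(n^{-1/2}). \tag{6}$$
*Convergence holds for every process satisfying (A1) if and only if $\varepsilon_{11}$ has a square integrable density.*

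Thus the asymptotic covariance is (4), and not the covariance of the trajectories. Without measurement errors it equals $s(x)s(x')\arcsin\mathbb E\{X(x)X(x')\}$.

### 3.4 The RSCB for the mean function

We calibrate the band by random half-samples, in the manner of Hartigan (1969). This avoids estimating $\Gamma$ or a density.

Fix $R$ such that $\alpha(R+1)$ is an integer. For $b=1,\dots,R$, keep each subject independently with probability $1/2$ and compute the LAD spline $\tilde m_b$ with the same knots. Let $\hat w$ be a weight that converges uniformly in probability to a positive continuous function, for example $\hat w\equiv1$. Let $\hat Q$ be the $(1-\alpha)(R+1)$th smallest of the numbers $\|(\tilde m_b-\tilde m)/\hat w\|_\infty$.

**Corollary 1** *Under the assumptions of Theorem 3, if $Z_\psi$ has a continuous version, then*
$$\mathbb P\{|\tilde m(x)-m(x)|\le\hat Q\hat w(x)\text{ for all }x\}\to1-\alpha.$$

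## 4 Examples

### 4.1 The worst-case price of a robust score

Assume (A2′) and $s\equiv1$, and let $w\ge2$. Over all $T$ and $X$ with $\mathbb E\|X\|_\infty\le w$, the sample mean has risk at most $w/\sqrt n$. The largest risk of $\hat m$ is of order
$$\inf_{0<\delta\le1}\{\delta\psi(\delta)+D(\delta)w/\sqrt n\}. \tag{7}$$
The upper bound follows from $\varrho_\delta\le D(\delta)d$. For the lower bound take $X(j)=(1-\sigma^2)^{1/2}g_0+\sigma g_j$, $1\le j\le M$, with independent standard normals and $\sigma(2\log 2M)^{1/2}=w/2$. Then $W(\delta)\ge cwD(\delta\vee\sqrt2\sigma)$, and we let $M\to\infty$.

For the $L_q$ estimator, $\psi(u)=\operatorname{sign}(u)|u|^{q-1}$. With $w$ and $q$ fixed, (7) has the following order.

| Loss | Worst-case uniform risk |
|---|---|
| $1\le q<3/2$ | $n^{-q/3}$ |
| $q=3/2$ | $(\log n/n)^{1/2}$ |
| $3/2<q\le2$ | $n^{-1/2}$ |

In finite dimensions the exponent $3/2$ appears in second-order terms (Arcones 1996). Here it decides the first-order rate.

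For Huber's estimator with tuning constant $k\le1$, and $w\le\sqrt n$, (7) is of order $\min\{w/\sqrt{kn},(w^2/n)^{1/3}\}$. The contraction principle gives only $w/(k\sqrt n)$.

### 4.2 Rough continuous curves

Let $T=[0,1]$ and $d(x,x')\asymp\{\log(e/|x-x'|)\}^{-\beta}$ with $\beta>1/2$. The paths are continuous, and the metric entropy at a small scale $h$ is of order $h^{-1/\beta}$. By the bounds of Dudley and Sudakov, $W(\delta)$ lies, up to constants, between the maximum and the sum of $h^{1-1/(2\beta)}D(h\vee\delta)$ over dyadic $h\le1$.

For $q<3/2$, Theorem 2 therefore gives the rate $n^{-1/2}$ when $\beta>1/(2q-1)$. It gives the slower rate $n^{-q\beta/(1+\beta)}$ when $\beta<1/(2q-1)$. The sample mean has rate $n^{-1/2}$ throughout.

## 5 Discussion

Under our assumptions, the only obstacle to a uniform Gaussian limit is the failure of that limit to exist as a continuous process. Scores with a square integrable derivative never meet this obstacle. The median can, and it may then lose a power of $n$.

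The results have three limitations. First, the proofs use Gaussianity essentially, and Bartl and Mendelson (2023, Example 1.11) show that sub-Gaussian tails alone do not give such uniform bounds. Second, the two-sided formula is proved only for concave scores. Third, Corollary 1 is asymptotic and does not cover a fixed proportion of outliers.

## Appendix

### A.1 Preliminaries

Write $\mathbf X(x)=(X_1(x),\dots,X_n(x))$ and
$$\nu_n(x,f)=n^{-1/2}\sum_i\{f(X_i(x))-\mathbb Ef(g)\}.$$
Let $\|\cdot\|_{\rm sg}$ be the sub-Gaussian norm and $|\cdot|$ the Euclidean norm. We use three known facts.

**(F1)** (Talagrand 2005) If a continuous process satisfies $\|V(x)-V(x')\|_{\rm sg}\le\varrho(x,x')$, then $\sup_{x,x'}|V(x)-V(x')|$ has second moment at most $C\gamma_2(T,\varrho)^2$. If $V$ is centered Gaussian with canonical metric $\varrho$, then $\mathbb E\sup V\ge c\gamma_2(T,\varrho)$. If this Gaussian process is continuous, the $T_k$ can be chosen so that the series in (3) converges uniformly.

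**(F2)** If $U:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz, then $\|U(\mathbf X(x))-U(\mathbf X(x'))\|_{\rm sg}\le CLd(x,x')$.

This is the argument of Schechtman (2006). The two vectors are $A+B$ and $A-B$, where $A,B$ are independent and $B$ has i.i.d. $N(0,d^2/4)$ coordinates. Given $A$, the difference is an odd $2L$-Lipschitz function of $B$, and Gaussian concentration applies.

**(F3)** (Bednorz and Latała 2014) Let $V\subset\mathbb R^n$ be finite and $b(V)=\mathbb E\max_{y\in V}\sum_i\chi_iy_i$, with independent random signs $\chi_i$. Every $y\in V$ can be written as $y'+y''$ so that $\sum_i|y_i'|\le C_0b(V)$ and $\gamma_2(\{y'':y\in V\},|\cdot|)\le C_0b(V)$.

### A.2 A sub-Gaussian majorant

**Lemma 1** *Let $0<h\le1$ and $\sigma,\Lambda>0$. Let $\mathcal K$ consist of the continuous $f:\mathbb R\to[0,2]$ with total variation at most $4$, $\mathbb Ef(g)^2\le\sigma^2$ and $\mathbb Ef(g)\le6h$. Let $\mathcal F$ consist of the absolutely continuous $f\in\mathcal K$ with $\|f'\|_2\le\Lambda$. There is a continuous process $U\ge0$ such that*
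$$-\nu_n(x,f)\le U(x)+Ch^{1/4}\qquad\text{for all }x\in T,\ f\in\mathcal F,$$
$$\|U(x)\|_{\rm sg}\le C\sigma,\qquad\|U(x)-U(x')\|_{\rm sg}\le C\min\{\Lambda d(x,x'),\sigma\}.$$

*Proof. Step 1: a one-sided tail bound.* For $z\in\mathbb R^n$ put
$$Q(z)=\sup_{f\in\mathcal K}n^{-1/2}\sum_i\{\mathbb Ef(g)-f(z_i)\},$$
and give $z$ the standard Gaussian law. The class $\mathcal K$ has $L^2$ bracketing entropy at most $C/t$ at scale $t$, and $\mathbb Ef(g)^2\le12h$ on it. The bracketing maximal inequality gives $\mathbb EQ\le C\{h^{1/4}+(nh)^{-1/2}\}$; see van der Vaart and Wellner (1996, Theorem 2.7.5 and Lemma 3.4.2). Also $Q\le6\sqrt n\,h$. Since $\min\{(nh)^{-1/2},\sqrt n\,h\}\le h^{1/4}$, we get $\mathbb EQ\le Ch^{1/4}$.

Let $Q^{(i)}$ be the value of $Q$ when $z_i$ is replaced by an independent $g$. If $f$ attains the supremum at $z$ within $t$, then $Q-Q^{(i)}\le n^{-1/2}f(g)+t$, because $f(z_i)\ge0$. Letting $t\to0$ gives $\sum_i\mathbb E_g(Q-Q^{(i)})_+^2\le\sigma^2$. By Boucheron et al. (2003, Corollary 3), this implies
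$$\mathbb P(Q>\mathbb EQ+t)\le e^{-t^2/(4\sigma^2)}. \tag{8}$$

*Step 2: infimal convolution.* For $f\in\mathcal F$ and $a>0$ put $f_a(u)=\min_y\{f(y)+a(u-y)^2\}$. This function is continuous and $0\le f_a\le f$.

Its total variation does not exceed that of $f$. To see this, take an increasing sequence of points along which $f_a$ alternately rises and falls strictly. Replace each low point $u$ by a corresponding minimizer $y$. Between $u$ and $y$ we have $f_a\le f_a(u)$, so this segment contains neither neighboring high point, and the order is preserved. Moreover $f(y)\le f_a(u)$, while $f\ge f_a$ at the high points. This proves the claim, and hence $f_a\in\mathcal K$.

Let $M(u)=\sup_{y\ne u}|f(y)-f(u)|/|y-u|$. Then $f-f_a\le M^2/(4a)$. The Hardy–Littlewood inequality gives $\|M\|_2\le L:=C\Lambda$. Thus $\mathbb E(f-f_a)(g)\le L^2/(4a)$.

*Step 3: a Lipschitz function below $Q$.* For $y,z\in\mathbb R^n$ we have $f(y_i)\ge f_a(z_i)-a(y_i-z_i)^2$. Therefore
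$$n^{-1/2}\sum_i\{\mathbb Ef(g)-f(y_i)\}\le Q(z)+\frac{\sqrt nL^2}{4a}+\frac{a|y-z|^2}{\sqrt n}.$$
The infimum over $a$ of the right side is $Q(z)+L|y-z|$. So the $L$-Lipschitz function
$$H(z)=\sup_{f\in\mathcal F,\ y\in\mathbb R^n}\Big[n^{-1/2}\sum_i\{\mathbb Ef(g)-f(y_i)\}-L|y-z|\Big]$$
satisfies $-\nu_n(x,f)\le H(\mathbf X(x))\le Q(\mathbf X(x))$. Take $U(x)=\{H(\mathbf X(x))-\mathbb EQ\}_+$ and apply (8) and (F2). ∎

For a nondecreasing $f$ define the one-sided averages
$$f^{+h}(u)=\frac1h\int_h^{2h}f(u+t)\,dt,\qquad f^{-h}(u)=\frac1h\int_h^{2h}f(u-t)\,dt.$$

**Proposition 1** *Let $\Psi$ be a class of nondecreasing functions $\mathbb R\to[-1,1]$. Put $\Omega(h)=\sup_{f\in\Psi}\|f(\cdot+h)-f\|_2$ and $e(h)=h^{1/4}+\gamma_2(T,\Omega(d\wedge h))$. For every $n$,*
$$\mathbb E\sup_{x,f}|\nu_n(x,f)|\le C\{1+\gamma_2(T,\Omega(d))\}. \tag{9}$$
*For dyadic $h\le1$, and with $F$ standing for any one of $f-f^{+h}$, $f^{-h}-f$ and $f^{-h}-f^{+h}$,*
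$$\mathbb E\sup_{x,f}\nu_n(x,F)_+\le Ce(h). \tag{10}$$

*Proof.* The function $\Omega$ is nondecreasing and subadditive, and $\Omega(t)\le2\sqrt t$. The increments of $f$ are nonnegative, so $\Omega(2t)\ge\sqrt2\,\Omega(t)$. Hence $\Lambda(t)=\Omega(t)/t$ satisfies $\Lambda(t)\le\Lambda(t/2)\le\sqrt2\Lambda(t)$. Subadditivity also gives $\Lambda(t)\le2\Lambda(t')$ for $t'\le t$.

Fix a dyadic $h_*<h$ and put $h_0=h$. Let $h_{k+1}$ be the largest dyadic number in $[h_*,h_k)$ with $\Lambda(h_{k+1})\ge2\Lambda(h_k)$, or $h_*$ if there is none. Stop on reaching $h_*$. In all cases $\Lambda(h_{k+1})\le3\Lambda(h_k)$.

The functions $f_k=f^{+h_k}-f^{+h_{k+1}}$ satisfy
$$0\le f_k\le f(\cdot+2h_k)-f,\qquad\|f_k'\|_2\le4\Lambda(h_k).$$
Lemma 1 applies with parameters $h_k$, $2\Omega(h_k)$ and $4\Lambda(h_k)$. It gives processes $U_k$ that do not depend on $f$. Since $f\le f^{+h_*}$ and $\mathbb E(f^{+h_*}-f)(g)\le4h_*$,
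$$\nu_n(x,f-f^{+h})\le\sum_kU_k(x)+Ch^{1/4}+4\sqrt n\,h_*.$$
The increments of $\sum_kU_k$ have sub-Gaussian norm at most
$$C\sum_k\min\{\Lambda(h_k)d,\Omega(h_k)\}\le C\,\Omega(d\wedge h).$$
Indeed, the terms $\Lambda(h_k)d$ with $h_k\ge d$ increase geometrically and are at most $2\Omega(d)$. The terms $\Omega(h_k)$ with $h_k<d$ decrease geometrically and are at most $\Omega(d\wedge h)$.

Also $\sum_k\mathbb EU_k(x)\le C\Omega(h)\le Ch^{1/4}$. Applying (F1) and letting $h_*\to0$ proves the first case of (10). The second follows on replacing $f$ by $-f(-\,\cdot)$ and $X$ by $-X$. The third follows from (F1) and Lemma 1 for $f^{+h}-f^{-h}$, with parameters $h$, $4\Omega(h)$ and $2\Lambda(h)$.

For (9), use (10) with $h=1$ and apply Lemma 1 to $1-f^{+1}$, with parameters $1$, $2$ and $\Omega(1)$. As $\Omega(1)d\le3\Omega(d)$, this bounds $\sup\nu_n(x,f)_+$. Reflection bounds the negative part. ∎

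### A.3 Proof of Theorem 1

Here constants may depend on $\psi$ and $s$.

*Step 1: the metric of the limit.* We claim that
$$\mathbb E\{\psi(s(x)X(x))-\psi(s(x')X(x'))\}^2\ge c\,\omega(d)^2,\qquad d=d(x,x'). \tag{11}$$
Let $\rho=1-d^2/2$ be the correlation. If $\rho\le1/2$, the event $\{s(x)X(x)\ge K,\ X(x')\le0\}$ has probability at least $c$, and (11) follows.

If $\rho>1/2$, let $X',X''$ be conditionally independent copies of $X(x')$ given $X(x)$, and write $s'=s(x')$. The left side of (11) is at least $\frac12\mathbb E\{\psi(s'X')-\psi(s'X'')\}^2$. We can write $X',X''=a_1g_1\pm a_2g_2$ with independent standard normals, where
$$a_1^2=(1+\rho^2)/2,\qquad a_2^2=(1-\rho^2)/2\ge3d^2/8.$$
On $\{g_2\ge C\}$ the difference is at least $\psi_0(s'a_1g_1+d)-\psi_0(s'a_1g_1)$. The density of $s'a_1g_1$ is bounded below on $[-K-1,K]$, which proves (11).

Apply (F1) to $\lambda Z_\psi$. If $Z_\psi$ is bounded, (11) gives $\gamma_2(T,\omega(d))<\infty$. If it is continuous, the series (3) for $\omega(d)$ can be made uniformly convergent. Bounding its first terms by $2^{k/2}\omega(h)$ then gives (iii).

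*Step 2: (iii) implies (i).* On $T\times[-1,1]$ put $\mathbb G_n(x,\theta)=\nu_n(x,\psi(s(x)\,\cdot-\theta))$. Apply Proposition 1 to the functions $\psi_0(s(x)\,\cdot-\theta)/\psi(K)$. For this class $\Omega\le C\omega$, so $e(h)\to0$. Let $\mathbb G_n^{\pm h}$ result from replacing the bounded part $f=\psi_0(s(x)\,\cdot-\theta)$ by $f^{\pm h}$.

For fixed $h$, the summands of $\mathbb G_n^{\pm h}$ are Lipschitz functions of $(s(x)X_i(x)-\theta,\ s(x))$. Both coordinates form Donsker classes, since $n^{-1/2}\sum_iX_i$ has the law of $X$. Lipschitz maps preserve this property (van der Vaart and Wellner 1996, Theorem 2.10.6). So $\mathbb G_n^{\pm h}$ converge jointly to continuous centered Gaussian processes.

By (10), the positive parts of $\mathbb G_n-\mathbb G_n^{+h}$, $\mathbb G_n^{-h}-\mathbb G_n$ and $\mathbb G_n^{-h}-\mathbb G_n^{+h}$ have expected suprema at most $Ce(h)$. The last bound passes to the Gaussian limit. That limit is symmetric, so its expected supremum norm is at most $Ce(h)$. It follows that
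$$\limsup_n\mathbb P(\|\mathbb G_n-\mathbb G_n^{+h}\|_\infty>t)\le Ce(h)/t.$$
Hence $\mathbb G_n$ is asymptotically equicontinuous, and $Z_n=\mathbb G_n(\cdot,0)/\lambda$ converges weakly to a continuous version of $Z_\psi$.

Uniformly in $x$ we have $\mathbb E\psi(s(x)g-\theta)=-\lambda(x)\theta+O(\theta^2)$. So for every $M$,
$$R_n(x):=\sup_{|t|\le M}\Big|n^{-1/2}\sum_i\psi\big(s(x)X_i(x)-t/\sqrt n\big)-\lambda(x)\{Z_n(x)-t\}\Big|$$
satisfies
$$\|R_n\|_\infty=o_P(1). \tag{12}$$
Take $t=Z_n(x)\pm\epsilon$ and use monotonicity. This gives $\|\sqrt n(\hat m-m)-Z_n\|_\infty=o_P(1)$, and hence (i).

*Step 3: the converse and part (b).* Condition (iii) holds on every finite subset of $T$. So the finite-dimensional laws of $\sqrt n(\hat m-m)$ always converge to those of $Z_\psi$. Therefore (i) implies (ii), and boundedness in probability implies that $Z_\psi$ is bounded.

Conversely, let $Z_\psi$ be bounded. Step 1, inequality (9) and the Donsker property of the Lipschitz part give $\|\mathbb G_n\|_\infty=O_P(1)$. Evaluating the score at $\theta=\pm M/\sqrt n$ for large $M$ proves (b).

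*Step 4: part (c).* The stated regularity of $\psi$ is equivalent to $\omega(h)=O(h)$. In that case (iii) follows from (F1) applied to $X$.

Otherwise choose $h_l\le2^{-l}$ with $\omega(h_l)\ge l^2h_l$. Divide $[1/(l+1),1/l]$ into $\lceil\exp\{(lh_l)^{-2}\}\rceil$ intervals. On the $j$th interval let $a(x)$ be the tent function of height $h_l$, and put
$$X(x)=\{1-a(x)^2\}^{1/2}g_0+a(x)g_{lj},\qquad X(0)=g_0,$$
with independent standard normals. By the Borel–Cantelli lemma, $h_l\max_j|g_{lj}|\le2/l$ eventually. So $X$ is continuous.

The tips of the tents of level $l$ are at mutual distance $\sqrt2h_l$. Thus $\gamma_2(T,\omega(d))\ge c\,\omega(h_l)/(lh_l)\ge cl$ for every $l$. By Step 1, $Z_\psi$ is unbounded, and (b) applies. ∎

### A.4 Proof of Theorem 2

Take $m=0$ and $K=1$. By concavity, $\psi(u)/u$ is nonincreasing on $(0,\infty)$, $\psi_1$ is $1$-Lipschitz, and $|\psi(u)|\le1+|u|$. Moreover, $\psi$ increases by at most $2\psi(h)$ over any interval of length $h$.

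With $\varphi$ the normal density, the derivative of $u\mapsto\mathbb E\psi(g+u)$ equals both $\int\varphi(y-u)\,d\psi(y)$ and $\mathbb E\{g\psi(g+u)\}$. Hence
$$c_0u\le-\mathbb E\psi(g-u)\le Cu,\qquad0\le u\le1. \tag{13}$$

**Upper bound.** Fix $\delta$. Let $\bar\psi$ equal $\psi_0$ outside $[-\delta,\delta]$, rise linearly from $-\psi(\delta)$ to $\psi(\delta)$ on $[-\delta,0]$, and equal $\psi(\delta)$ on $[0,\delta]$. Then $\bar\psi\ge\psi_0$ and $\int(\bar\psi-\psi_0)\le4\delta\psi(\delta)$. We claim that
$$\|\bar\psi(\cdot+h)-\bar\psi\|_2\le ChD(h\vee\delta),\qquad0<h\le2.$$

For $h\le\delta$, this follows from $\|\bar\psi'\|_2\le CD(\delta)$, which uses (5) and $\psi'(u)\le\psi(u)/u$. For $\delta<h\le1$, the region $|u|\le2h$ contributes at most $Ch\psi(h)^2$ to the squared norm. The remaining region contributes at most $h^2\int_{|u|\ge h}(\psi_0')^2$. Both terms are at most $Ch^2D(h)^2$. For $h>1$ the claim follows from $|\bar\psi|\le1$.

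Apply (9) to the translates of $\bar\psi$, and symmetrization and contraction to $\psi_1$. Optimizing over $\delta$, we find that
$$\Delta=\sup_{x,\ 0\le u\le1}\Big\{\frac1n\sum_i\psi(X_i(x)-u)-\mathbb E\psi(g-u)\Big\}_+$$
satisfies $\mathbb E\Delta\le Cr_n$. If $\Delta<c_0$, then (13) gives $\sup_x\hat m(x)\le\Delta/c_0$.

To handle the other case, note that $\psi(y-\theta)\le\psi(\theta/2)(4|y|/\theta-1)$ for all $y$ and all $\theta>0$. This is checked separately for $|y|\le\theta/2$ and $|y|>\theta/2$. It gives $\hat m\le4A$, where $A=\sup_xn^{-1}\sum_i|X_i(x)|$. So in both cases
$$\sup_x\hat m(x)\le4\Delta/c_0+4(A-1)_+.$$
By contraction, $\mathbb E(A-1)_+\le CW(1)/\sqrt n\le Cr_n$. Symmetry completes the upper bound.

**Lower bound.** *Step 1: reductions.* Let $\bar X$ be the sample mean. The process $\hat m-\bar X$ is an odd function of the residuals $X_i-\bar X$. It is therefore centered and independent of $\bar X$. Jensen's inequality gives
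$$\mathbb E\|\hat m\|_\infty\ge\mathbb E\|\bar X\|_\infty\ge cW(1)/\sqrt n. \tag{14}$$

The function $W\ge1$ is continuous. Let $\delta$ be the largest number in $(0,1]$ with $W(\delta)\ge\sqrt n\,\delta\psi(\delta)$, and put $v=\delta\psi(\delta)$. Then $r_n\le2v+W(1)/\sqrt n$, so it suffices to prove $\mathbb E\|\hat m\|_\infty\ge cv$.

By (14) we may assume that $W(1)\le\sqrt n$ and that $\sqrt n\,v$ exceeds a large absolute constant. Then $n\delta$ exceeds that constant too. We shall find a small absolute $\tau$ and a finite set $T'\subset T$ such that, with $u=\tau v$,
$$\mathbb ES\ge cnv,\qquad S=\max_{x\in T'}\sum_i\psi(X_i(x)-u). \tag{15}$$

This is enough. The Efron–Stein inequality, followed by (F1) and (F2) for the Euclidean norm, gives
$$\operatorname{Var}S\le C\big\{n+\mathbb E\sup_x|\mathbf X(x)|^2\big\}\le C\{n+W(1)^2\}\le Cn.$$
Cantelli's inequality then yields $\mathbb P(S>0)\ge c$. On that event $\|\hat m\|_\infty\ge u$.

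*Step 2: a dichotomy.* We separate the contribution of a net from that of its cells, as is customary for sign measurements (Dirksen et al. 2022). Let $\mathcal N$ be a maximal set with pairwise $d$-distances greater than $\delta$. Let $\mathcal B(x_0)$ be the closed $d$-ball of radius $\delta$ about $x_0$, and let $k_0\ge0$ be the least integer with $2^{2^{k_0}}\ge|\mathcal N|$.

In (3), use nearly optimal sets for $\mathcal N$ when $k\le k_0$. When $k>k_0$, use the union of the $(k-1)$th sets of the balls. This gives
$$\gamma_2(T,\varrho_\delta)\le\gamma_2(\mathcal N,\varrho_\delta)+C\delta D(\delta)\big(1+\sqrt{\log|\mathcal N|}\big)+\sqrt2D(\delta)\max_{x_0\in\mathcal N}\gamma_2(\mathcal B(x_0),d).$$
We have $\delta D(\delta)\le1$. Separation and (3) also give
$$\gamma_2(T',\varrho_\delta)\ge c\,\delta D(\delta)\sqrt{\log|T'|}\qquad\text{for }T'\subset\mathcal N. \tag{16}$$
Since $W(\delta)\ge\sqrt n\,v$, one of the following holds:

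- (I) $\gamma_2(\mathcal N,\varrho_\delta)\ge c\sqrt n\,v$;
- (II) $D(\delta)\gamma_2(\mathcal B(x_0),d)\ge c\sqrt n\,v$ for some $x_0$.

*Step 3: case (I).* Take $x,x'\in\mathcal N$ at distance $h>\delta$. Put
$$\varrho=hD(h),\qquad\kappa=2\psi_0(h),\qquad\xi_i=\psi(X_i(x))-\psi(X_i(x')).$$
We first show that
$$\mathbb E\min(\xi_i^2,\kappa^2)\ge c\varrho^2. \tag{17}$$
Write the two Gaussian variables as $(1-h^2/4)^{1/2}g_1\pm hg_2/2$. If $h>1$, then $\xi_i\ge2$ on $\{|g_1|\le1,\ g_2\ge4\}$, which suffices.

If $h\le1$, restrict to $\{g_2\ge2\}$. The expectation is then at least $c\int_0^1k^2$, where $k(y)=\psi(y)-\psi(y-h)\le\kappa$. For $h\le z\le1$, concavity gives
$$\int_0^zk\ge\int_{z-h}^z\psi\ge h\psi(z)/2.$$
Hardy's inequality now gives $\int_0^1k^2\ge(h^2/16)\int_h^1\psi(z)^2z^{-2}\,dz$. The case $z=1$ gives $\int_0^1k^2\ge h^2/4$. Together these prove (17).

By (5), $\varrho^2\ge\delta\kappa^2/4$. Chernoff's bound therefore shows that, with probability at least $1-e^{-4c_1n\delta}$,
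$$\sum_i\min(\xi_i^2,\kappa^2)\ge c_2n\varrho^2. \tag{18}$$
Let $T'=\mathcal N$ if $\log|\mathcal N|\le c_1n\delta$. Otherwise let $T'$ consist of $\lfloor e^{c_1n\delta}\rfloor$ points of $\mathcal N$. By (I), or by (16) and (5), we have $\gamma_2(T',\varrho_\delta)\ge c\sqrt n\,v$. With probability at least $1/2$, (18) holds for all pairs in $T'$.

On that event apply (F3) to the vectors $y(x)=(\psi(X_i(x)))_{i\le n}$, $x\in T'$, and call their Bernoulli width $b$. The inequality $\min\{(t+t')^2,\kappa^2\}\le2\kappa|t|+2t'^2$ gives
$$c_2n\varrho^2\le4\kappa C_0b+2|y''(x)-y''(x')|^2.$$
By (5), $\kappa v\le2\varrho^2$. So either $C_0b>c_2nv/16$, or $|y''(x)-y''(x')|^2\ge c_2n\varrho^2/4$ for all pairs. In the latter case $C_0b\ge c\sqrt n\,\gamma_2(T',\varrho_\delta)$. Either way $b\ge cnv$.

Since $\psi$ is odd and $b\ge0$ always,
$$\mathbb E\max_{x\in T'}\sum_i\psi(X_i(x))=\mathbb Eb\ge cnv.$$

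It remains to shift by $u$. The variables $\{\psi(X_i(x))-\psi(X_i(x)-u)\}/\{2\psi(\delta)\}$ lie in $[0,1]$. By (13) their mean is at most $C\tau\delta$. The exponential moment of order $\log(1/\tau)$ bounds the expected maximum of their sums by $(\log|T'|+Cn\delta)/\log(1/\tau)$. The shift therefore costs at most $Cnv/\log(1/\tau)$, and (15) holds for small $\tau$.

*Step 4: case (II).* Write $D=D(\delta)$ and $g_i=X_i(x_0)$. On $\mathcal B(x_0)$ decompose $X_i(x)=\rho_xg_i+V_i(x)$. Here $V_i$ is independent of $g_i$, $\rho_x\in[1/2,1]$, and $\sigma_x^2=\operatorname{Var}V_i(x)=1-\rho_x^2\le\delta^2$.

We have $1-\rho_x\le\delta^2$ and $\delta^2D\le1$. So (II) and (F1) give a finite $T'\subset\mathcal B(x_0)$, containing $x_0$, with
$$w:=\mathbb E\max_{T'}V_1\ge c\sqrt n\,v/D.$$

We select a point of $T'$ by maximizing a weighted sum of the $V_i$. Define
$$J(y)=\frac{\psi_0(|y|\vee\delta)}{|y|\vee\delta},\qquad I_i=\mathbf 1\Big\{\sum_{1\le l<i}J(g_l)^2\le8nD^2\Big\},\qquad\beta_i=\frac{I_iJ(g_i)}{4\sqrt n\,D}.$$
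By (5), $\mathbb EJ(g)^2\le2D^2$, so $\mathbb P(I_i=1)\ge3/4$. Again by (5), $\beta_i^2\le1/(16n\delta)\le1/4$, and hence $\sum_i\beta_i^2\le3/4$.

Let $V_0$ be a further independent copy of $V_1$, and put
$$\beta_0=\Big(1-\sum_{i\ge1}\beta_i^2\Big)^{1/2},\qquad\Xi=\sum_{i=0}^n\beta_iV_i.$$
Then $\Xi$ has the law of $V_1$ and is independent of $(g_1,\dots,g_n)$. Let $x^*$ maximize $\Xi$ on $T'$, and put $\zeta=\Xi(x^*)\ge0$. Since $\operatorname{Var}\zeta\le\max_{T'}\sigma_x^2\le2\pi w^2$, the Paley–Zygmund inequality gives $\mathbb P(\zeta\ge w/2)\ge c$.

Condition on $\Xi$ and $I_i$, and write $\rho,\sigma$ for the values at $x^*$. By Gaussian regression, $X_i(x^*)$ has the law of
$$X^\circ+\beta_i\zeta,\qquad X^\circ=\rho g_i+\sigma(1-\beta_i^2)^{1/2}g',$$
where $g_i,g'$ are independent standard normals. The variable $X^\circ$ is symmetric, because $\beta_i$ is an even function of $g_i$.

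Given $g_i$, the law of the last term of $X^\circ$ lies between $\frac12N(0,\sigma^2/4)$ and $2N(0,\sigma^2)$, as measures. The upper comparison and (13) give
$$\mathbb E\psi(X^\circ-u)=-\mathbb E\{\psi(X^\circ)-\psi(X^\circ-u)\}\ge-Cu.$$

Adding $\beta_i\zeta\ge0$ can only increase this expectation. Suppose that $I_i=1$ and $\zeta\ge w/2$, an event of probability at least $c$. Then $\beta_i\zeta\ge a(g_i)$, where $a=c_3vJ/D^2$ for a small $c_3\le1$. By (5), $a\le\delta$. By the lower comparison, the increase is at least
$$\frac12\int_{[-1,1]}\mathbb P\{y-a(g_i)<\rho g_i+\sigma g'/2-u<y\}\,d\psi(y).$$

Fix $|y|\le1$ and $|g'|\le1$. The values of $g_i$ for which $\rho g_i+\sigma g'/2-u\in(y-a(y)/8,\,y)$ form an interval of length at least $a(y)/8$. On this interval $|g_i|\le8(|y|\vee\delta)\le8$, and hence $a(g_i)\ge a(y)/8$. The probability in the integral is thus at least $c\,a(y)$. Integration by parts gives
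$$\int_{[-1,1]}J\,d\psi=\psi(\delta)^2/\delta+D^2\ge D^2.$$
So the increase is at least $cv$.

Consequently $\mathbb ES\ge\sum_i\mathbb E\psi(X_i(x^*)-u)\ge n(cv-Cu)$. This is (15) for small $\tau$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Here constants may depend on the model and on $p$. The score $\psi$ satisfies (A2).

Let $B_J$ be the B-splines, normalized to sum to one. Put $\ell=N/N_m$ and $f_\beta=\sum_J\beta_JB_J$. There is a spline $m_*$ with $\|m_*-m\|_\infty=O(N_m^{-p})=o(n^{-1/2})$ (de Boor 2001). The spline $m_*+f_\beta/\sqrt n$ is an LAD fit exactly when zero belongs to the set $\mathcal S(\beta)$ of vectors with coordinates
$$\frac1{\ell\sqrt n}\sum_{i,j}B_J(x_j)\operatorname{sign}\{Y_{ij}-m_*(x_j)-f_\beta(x_j)/\sqrt n\},$$
where $\operatorname{sign}0$ ranges over $[-1,1]$.

Each coordinate lies between its values with ordinary signs at $f_\beta\pm n^{-1/2}$. It is thus enough to expand these uniformly. The replaced subjects change each coordinate by $o(1)$.

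Condition on the trajectories. The $J$th sum has $O(n\ell)$ independent bounded terms and involves at most $2p-1$ coefficients. Its signs therefore come from a class of half-spaces of bounded VC dimension. Symmetrization and Dudley's bound show that the expected supremum over $\beta$ of the centered sum is $O(\sqrt{n\ell})$. The bounded differences inequality and a union bound over $J$ then give, uniformly in $J$ and $\beta$, the approximation
$$\frac1{\ell\sqrt n}\sum_{i,j}B_J(x_j)\,\psi\{\eta_i(x_j)-m_*(x_j)-f_\beta(x_j)/\sqrt n\}, \tag{19}$$
with error $O_P(\sqrt{\log N_m/\ell})+o(1)=o_P(1)$.

*Sufficiency.* Let $\beta_J^\circ$ be the value of $Z_n$ at a point of the support of $B_J$. Asymptotic equicontinuity gives $\|f_{\beta^\circ}-Z_n\|_\infty=o_P(1)$. By (12) and (19), uniformly on the cube $\|\beta\|_\infty\le M$, every element of $\mathcal S(\beta)$ equals $A_n(\beta^\circ-\beta)+o_P(1)$ in the maximum norm. Here
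$$A_n=\Big(\ell^{-1}\sum_j\lambda(x_j)B_J(x_j)B_{J'}(x_j)\Big)_{J,J'}.$$
This matrix is banded. Since $\ell\to\infty$, stability of the B-spline basis bounds its eigenvalues away from zero and infinity. Its inverse therefore has bounded absolute row sums (Demko 1977).

On the event $\|\beta^\circ\|_\infty\le M-1$, the map $\beta\mapsto\beta+A_n^{-1}\mathcal S(\beta)$ sends the cube into an $o_P(1)$ neighborhood of $\beta^\circ$. It has convex values and closed graph. Kakutani's theorem gives a minimizer in the cube, and every minimizer in the cube lies in that neighborhood. The set of minimizers is convex, so there are no others. As $M$ is arbitrary and $\|\beta^\circ\|_\infty=O_P(1)$, (6) and the convergence follow.

*Necessity.* Suppose that $\sqrt n(\tilde m-m)$ converges weakly to $Z^*$ in $C[0,1]$. Its norm is then bounded in probability.

For each $x$, the remainder $R_n(x)$ has the same law as for the constant process $X\equiv g$, which satisfies (iii). Its second moment is bounded, by the Dvoretzky–Kiefer–Wolfowitz inequality. Hence $\sup_x\mathbb ER_n(x)\to0$.

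Let $\phi$ be continuous. Multiply the $J$th first-order condition by $\ell/N$ times a value of $\phi$ on the support of $B_J$, and sum over $J$. By (19),
$$\frac1N\sum_j\phi(x_j)\lambda(x_j)\{Z_n(x_j)-\sqrt n(\tilde m-m)(x_j)\}=o_P(1).$$
The Lindeberg theorem now shows that $\int\phi\lambda Z^*$ is centered normal with variance $\iint(\phi\lambda)(x)(\phi\lambda)(x')\Gamma(x,x')\,dx\,dx'$. Both $Z^*$ and $\Gamma$ are continuous. Letting $\phi\lambda$ approach linear combinations of point masses identifies $Z^*$ as a version of $Z_\psi$.

The last assertion of the theorem follows from Theorem 1(c), because $d\psi$ is twice the law of $\varepsilon_{11}$. ∎

*Proof of Corollary 1.* Let $\chi_{ib}=1$ if subject $i$ is in the $b$th half-sample, and $\chi_{ib}=-1$ otherwise. Apply (6) to the full sample and, conditionally on the $\chi_{ib}$, to each half-sample. Uniformly in $x$,
$$\sqrt n(\tilde m_b-\tilde m)(x)=\frac1{\sqrt n\,\lambda(x)}\sum_i\chi_{ib}\,\psi(\eta_i(x)-m(x))+o_P(1).$$
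These $R$ sums and $Z_n$ are asymptotically tight, mutually uncorrelated, and have covariance $\Gamma$. They converge jointly to $R+1$ independent copies of $Z_\psi$. The weighted supremum norms of these copies are i.i.d. with a continuous distribution. The rank of the first is therefore uniform, and the coverage tends to $1-\alpha$. ∎
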